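# Safe Pricing Under Byzantine Attacks: Feasibility in Every Round at the Optimal Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack-resilient algorithms for resource allocation converge to a neighborhood of a solution, but their iterates may overload the system. We ask whether a coordinator can find good prices without ever doing so, when an attacker rewrites a freely changing fraction $\alpha$ of the demand reports. We assume best-responding agents, Lipschitz aggregate demand, and a known starting price with sufficient slack. Let $\delta$ be the largest error the attacker can cause in the estimated demand. We give an algorithm whose realized demand satisfies general convex constraints in every round. After $\widetilde O(\varepsilon^{-2})$ rounds it returns a lottery over safe prices, with expected cost within $\varepsilon$ of the optimum under constraints tightened by $2\delta+\varepsilon$. In the worst case the reserve $2\delta$ cannot be reduced, even if only the final price must be safe. For fixed $\alpha\in(0,1/8]$, nonnegative prices and dimension polynomial in $1/\varepsilon$, every safe algorithm needs $\Omega(\varepsilon^{-2})$ rounds. If either the attack or the per-round safety requirement is removed, $\widetilde O(\varepsilon^{-1})$ rounds suffice.

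## 1 Introduction

We study the allocation problem

$$
\min_{\theta_i\in\mathcal C_i,\ i\in[N]}\ U(\theta):=\frac1N\sum_{i=1}^N U_i(\theta_i)
\quad\text{s.t.}\quad g(\bar\theta)\le0,\qquad \bar\theta:=\frac1N\sum_{i=1}^N\theta_i. \tag{1}
$$

Each $\mathcal C_i\subset\mathbb R^d$ is compact and convex, with diameter at most $R$ in a norm $\|\cdot\|$. The costs $U_i:\mathcal C_i\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. They are private, and the value $+\infty$ encodes private constraints. The function $g:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. Several constraints are combined by scaling them and taking their maximum.

A coordinator steers the agents by posting prices, and learns their demands through uplink channels. Uribe, Wai and Alizadeh [1] observed that an attacker who controls some uplinks can cause physical damage. They combined a capacity reserve with robust mean estimation, and proved convergence to a neighborhood of the solution of a tightened, regularized problem. That guarantee does not make the iterates feasible. If agents consume in response to each price, the damage can occur before the algorithm converges.

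This paper shows that the damage can be ruled out in every round, and determines the cost of doing so. No reserve is needed beyond what the final price already requires in the worst case. The cost is in time: the number of rounds grows from $\widetilde O(1/\varepsilon)$ to $\widetilde\Theta(1/\varepsilon^2)$.

Resilience and safety have been studied separately. The journal version [2] of [1] adds attacks that move between links but occupy each link for a limited share of the time. Decentralized variants appear in [3, 4], and the cumulative constraint violation allowed in [4] grows linearly. On the safety side, Turan and Alizadeh [5] keep all iterates feasible for binary constraint matrices. Turan, Hutchinson and Alizadeh [6] handle general convex sets by using individual prices and estimating Jacobians. Both works need exact demand observations, while [7] permits stochastic noise in a parametric demand model. In dual terms, we must keep the *gradient* at every query inside a convex set, using adversarially inexact gradients. General results on inexact oracles, such as [8], control the objective error instead.

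The contributions are as follows. First, we formulate safe pricing under attack and identify the unavoidable reserve (Section 3). Second, assuming Lipschitz demand and a starting price with slack, we attain that reserve safely in $\widetilde O(\varepsilon^{-2})$ rounds (Section 4.1). Third, for a fixed attack fraction and nonnegative prices in high dimension, we prove a matching lower bound (Section 4.2). All proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is arbitrary, and prices are measured in its dual $\|\cdot\|_*$. We write $[N]=\{1,\dots,N\}$ and $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$. The all-ones vector is $\mathbf 1$, the indicator vector of a set $Q$ is $\mathbf 1_Q$, and $e_j$ is a coordinate vector. A tilde hides logarithmic factors.

### 1.1 Motivating Examples

In demand response, the coordinates of $\theta_i$ are the loads that a customer places on different lines or time slots. A posted tariff takes effect at once, and a single overload can trip a line. Link capacities in a data network play the same role. Both fit the **capacity model**

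$$
\|\cdot\|=\|\cdot\|_\infty,\qquad \mathcal C_i=[0,1]^d,\qquad g(x)=\max_j x_j-b. \tag{2}
$$

These examples also show the difficulty. Raising the price of a congested resource can move demand onto another resource that is nearly full. The coordinator cannot measure this effect by a small experiment, because the attacker can distort the result by much more than the experiment changes it.

## 2 Price-based Resource Allocation

In each round the coordinator broadcasts one price $p\in\mathbb R^d$. As in [5, 6], agent $i$ then consumes its best response

$$
\theta_i(p)=\arg\min_{\theta_i\in\mathcal C_i}\ U_i(\theta_i)+\langle p,\theta_i\rangle,
$$

which we assume is unique. This differs from [1], where agents execute a prescribed gradient step. Write

$$
x(p)=\frac1N\sum_i\theta_i(p),\qquad J(p)=U(\theta(p))
$$

for the realized demand and cost. A price is **safe** if $g(x(p))\le0$.

**H1.** For a known $L$ and all $p,p'$, we have $\|x(p)-x(p')\|\le L\|p-p'\|_*$.

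If the costs are $\mu$-strongly convex, H1 holds with $L=1/\mu$. Only the aggregate bound is assumed.

## 3 Problem Formulation

**Attack Model.** In each round the attacker chooses at most $\alpha N$ uplinks and replaces their reports by arbitrary vectors. The other agents' reports arrive as $\theta_i(p)$. The attacker knows the instance and the history, and may choose different links in every round. Since a link may also be attacked forever, this includes the static attack on messages in [1].

The coordinator replaces any report outside $\mathcal C_i$ by a point of $\mathcal C_i$ and averages. The result $\hat x$ satisfies

$$
\|\hat x-x(p)\|\le\delta,\qquad\text{with }\delta=\alpha R. \tag{3}
$$

Our upper bounds use only the inequality in (3). They therefore apply with a smaller $\delta$ whenever a robust mean estimator guarantees one.

**H2.** The coordinator knows a price $p_0\ne0$ and a number $\sigma\in(0,R]$ such that $g(x(p_0))\le-2\delta-\sigma$.

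A *coordinator* is **safe** if it posts only safe prices, for all private costs satisfying H1–H2, all attacks, and all realizations of its own randomness.

**Benchmark.** The optimal cost with reserve $r$ is

$$
V(r)=\min\{U(\theta):\ \theta_i\in\mathcal C_i,\ g(\bar\theta)\le-r\}.
$$

Set $\Delta=R\|p_0\|_*$. Because $\theta(p_0)$ is a best response,

$$
J(p_0)\le U(\vartheta)+\Delta\quad\text{for every allocation }\vartheta. \tag{4}
$$

The function $V$ is convex and $V(2\delta+\sigma)\le J(p_0)$. It follows that $V(2\delta)-V(0)\le2\delta\Delta/\sigma$, and that $V(2\delta+\varepsilon)-V(2\delta)\le\varepsilon\Delta/\sigma$ for $0\le\varepsilon\le\sigma$.

A standard indistinguishability argument shows why $V(2\delta)$ is the right target. Call an agent *fixed at $u$* if its cost is $0$ at $u$ and $+\infty$ elsewhere, and *idle* if it is fixed at $0$.

**Proposition 1.** *Consider the capacity model with $\delta=\alpha$ and $\alpha N$ an integer. Take any instance that satisfies H1, has at least $2\alpha N$ idle agents, and has $g(x(p_0))\le-4\alpha-\sigma$. There is an attack on a fixed set of links under which every price posted by a safe coordinator has $J(p)\ge V(2\delta)$. If only the final price is required to be safe, the same bound holds for that price.*

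## 4 Safe and Resilient Resource Allocation

Fix an accuracy $\varepsilon\in(0,\sigma]$ and a number of iterations $K\ge1$. Define

$$
\kappa=\frac{L\Delta}{\sigma\varepsilon},\quad
\Lambda=1+\ln K,\quad
h=\frac{\varepsilon}{4L},\quad
\rho=\frac{h}{4\Lambda},\quad
n=\Big\lceil\frac{4\|p_0\|_*}{h}\Big\rceil,\quad
c=\frac{\rho\sigma}{2\Delta}=\frac1{32\Lambda\kappa}.
$$

A posted price is **cleared** if $g(\hat x)\le-\delta-\varepsilon/4$. Otherwise it raises an **alarm**. By (3), H1 and H2,

$$
\text{every price within distance }h\text{ of }p_0\text{ or of a cleared price is safe.} \tag{5}
$$

After an alarm, the natural step is to move the price along a subgradient $a\in\partial g(\hat x)$. In the capacity model this raises the price of the resource that looks most congested. A few consecutive steps, however, leave the region certified by (5).

We therefore maintain a whole chain of prices $(\pi_s)_{s\in\mathbb Z}$ leading from $p_0$ to $0$. The chain is certified in order, up to the first alarm. That one price is corrected, and neighboring prices are then averaged to keep the chain connected. An auxiliary sequence $m_s\in[0,1]$ determines the output weights. A price is **covered** if it lies within $h/2$ of the set $\mathcal S$ below.

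> **Algorithm 1: Safe chain pricing**
>
> **Initialize.** Post $p_0$ and set $\mathcal S=\{p_0\}$. For $s\in\mathbb Z$, set $m_s=\operatorname{clip}(-s/n)$ and $\pi_s=m_sp_0$. Record $p_0$ with weight $\sum_se^{2cs}m_s$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. *(Scan)* If every $\pi_s$ is covered, post $0$, output it and stop. Otherwise post $\pi_s$ for the smallest uncovered index $s$. If it is cleared, add it to $\mathcal S$ and repeat this step.
> 2. *(Correct)* Let $s_k$ be the index of the alarm, and take $a_k\in\partial g(\hat x)$. Put $q_k=\pi_{s_k}$ and $\gamma_k=1-m_{s_k}$. Record $q_k$ with weight $\gamma_ke^{2cs_k}/\cosh^{2k}c$. Set $\pi_{s_k}\leftarrow q_k+\rho a_k$ and $m_{s_k}\leftarrow1$.
> 3. *(Smooth)* Simultaneously for all $s$, set $\pi_s\leftarrow\frac14(\pi_{s-1}+2\pi_s+\pi_{s+1})$ and $m_s\leftarrow\frac14(m_{s-1}+2m_s+m_{s+1})$.
>
> **Output** the lottery on the recorded prices, with probabilities proportional to their weights.

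Both sequences are constant outside a finite window, so the algorithm is finite. Evolving a path is familiar from the string method [9], and alternating local steps with neighbor averaging is familiar from distributed subgradient methods [10]. Here averaging is useful because it needs no reports: its effect is controlled by Jensen's inequality, which the attacker cannot influence.

The next lemma gives the convex function to which that inequality is applied.

**Lemma 1.** *Assume H1. Fix an allocation $\vartheta$ of finite cost and put $y=\bar\vartheta$. For $m\ge0$ define*

$$
\Phi(p,m)=\sup_{\theta:\,U(\theta)<\infty}\big\{m\,(U(\vartheta)-U(\theta))+\langle p,y-\bar\theta\rangle\big\}.
$$

*Then $\Phi$ is finite, nonnegative, jointly convex and positively homogeneous. Moreover,*

$$
\Phi(p,1)=U(\vartheta)-J(p)+\langle p,y-x(p)\rangle\le\Phi(p,m)+(1-m)\big(U(\vartheta)-J(p)\big). \tag{6}
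$$

*If $\hat x$ satisfies (3) and $a\in\partial g(\hat x)$, then*

$$
\Phi(p+\rho a,1)\le\Phi(p,1)+\rho\big(g(y)-g(\hat x)+\delta+L\rho\big). \tag{7}
$$

*At an alarm, the last bracket is at most $g(y)+2\delta+\varepsilon/2$.*

The second lemma says that the chain stays connected and moves slowly. A superscript $(k)$ denotes the value after $k$ iterations.

**Lemma 2.** *Whatever the reports, in every iteration $k$ of Algorithm 1,*

$$
\sup_s\|\pi^{(k)}_{s+1}-\pi^{(k)}_s\|_*\le h/2,\qquad
\sum_s\|\pi^{(k+1)}_s-\pi^{(k)}_s\|_*\le h.
$$

### 4.1 Convergence Analysis

**Theorem 1.** *Assume H1–H2 and $0<\varepsilon\le\min\{\sigma,L\Delta/\sigma\}$. Under every attack, Algorithm 1 has the following properties.*

1. *Every posted price is safe.*
2. *It uses at most $6K+16\kappa+3$ rounds.*
3. *Its output lottery is supported on posted prices and satisfies*

$$
\mathbb E\,J(p)\le V(2\delta+\varepsilon)+4\Delta\exp\Big(-\frac{K}{(32\Lambda\kappa)^2}\Big). \tag{8}
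$$

The last term falls below $\varepsilon$ after $\widetilde O(\kappa^2)$ rounds. There is no further dependence on $N$, $d$ or the number of constraints.

The algorithm is deterministic, and the expectation is only over its output lottery. The coordinator can afterwards post the recorded prices with the prescribed frequencies. The system then stays feasible forever, no more reports are needed, and (8) bounds the long-run average cost.

The robust model of [1] also lets attacked agents consume arbitrary points of $\mathcal C_i$. Such deviations move the demand by at most $\alpha R$. Running Algorithm 1 with $g+\alpha R$ keeps the system feasible in that case too, provided H2 holds for this function.

### 4.2 Optimality of the Number of Rounds

**Theorem 2.** *Let $\alpha\in(0,1/8]$ and $\varepsilon\in(0,2^{-21}\alpha]$ be rational. There is a capacity model with $d=O(\varepsilon^{-5})$, $\delta=\alpha$, $L=4$, $p_0=e_1$ and $\sigma=1/4$ in which the following holds.*

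*For every safe, possibly randomized coordinator that posts nonnegative prices, there are costs satisfying H1–H2 and an attack such that, with probability at least $1/2$, each of the first $2^{-35}\alpha/\varepsilon^2$ posted prices has*

$$
J(p)>V(2\delta+\varepsilon)+\varepsilon.
$$

The coordinator in Theorem 2 may use all the individual reports in any way. In this model Algorithm 1 posts nonnegative prices and $\kappa=16/\varepsilon$. For fixed $\alpha$, the two theorems therefore match up to logarithms.

The attacker hides about $\alpha/\varepsilon$ small sources of congestion and reveals them one at a time. Each revelation prevents the coordinator from correcting its current price directly. It must go back and certify a new route, which takes about $1/\varepsilon$ rounds.

The slowdown needs both the attack and the safety requirement. To see this, consider the following rule, which is in the spirit of Polyak's switching subgradient method [11].

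> **Algorithm 2: Single-price rule**
>
> Set $p=p_0$ and $Z=1$, and record $p_0$ with weight $1$. In each of $K$ rounds, post $p$.
>
> - After an alarm, set $p\leftarrow p+\rho a$ with $a\in\partial g(\hat x)$.
> - If $p=0$ is cleared, output it and stop.
> - If $p\ne0$ is cleared, put $\gamma=\rho/\|p\|_*$ and set $p\leftarrow p/(1+\gamma)$. Record the new $p$ with weight $\gamma Z$, and set $Z\leftarrow(1+\gamma)Z$.
>
> Output the lottery on the recorded prices, with probabilities proportional to their weights.

**Proposition 2.** *Under the assumptions of Theorem 1 and any attack, Algorithm 2 outputs a lottery over safe prices with*

$$
\mathbb E\,J(p)\le V(2\delta+\varepsilon)+2\Delta\exp\big(-K/(96\Lambda\kappa)\big).
$$

*If $\delta=0$, every price it posts is also safe.*

With the other parameters fixed, the numbers of rounds needed to reach cost $V(2\delta+\varepsilon)+\varepsilon$ are as follows. The lower bound is in the setting of Theorem 2.

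| | Only the output is safe | Every round is safe |
|---|---|---|
| No attack | $\widetilde O(1/\varepsilon)$ | $\widetilde O(1/\varepsilon)$ |
| Byzantine attack | $\widetilde O(1/\varepsilon)$ | $\widetilde\Theta(1/\varepsilon^2)$ |

## 5 Conclusions

Given Lipschitz demand and a starting price with slack, Byzantine reports need never cause a constraint violation. The reserve needed for this is the one already forced, in the worst case, by the safety of the final price. For a fixed attack fraction and nonnegative prices, reaching that reserve takes $\widetilde\Theta(\varepsilon^{-2})$ rounds in high dimension.

Our cost guarantee concerns a lottery or a time-sharing schedule, and we do not know whether a single deterministic price can achieve it efficiently. The sharp dependence of the number of rounds on $\alpha$, and the complexity in fixed dimension, also remain open.

## Appendix A: Proof of Proposition 1

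Choose disjoint sets $\mathcal A,\mathcal B$ of $\alpha N$ idle agents each, and let the links of $\mathcal A$ always report $\mathbf 1$.

Form a second instance by fixing all agents of $\mathcal A\cup\mathcal B$ at $\mathbf 1$, and let the links of $\mathcal B$ always report $0$. Its demand is $x(p)+2\alpha\mathbf 1$, so it satisfies H1–H2.

The reports in the two instances coincide. A price that is safe in the second instance has $g(x(p))\le-2\alpha$ in the first. Hence $J(p)\ge V(2\alpha)$. ∎

## Appendix B: Proof of Lemma 1

The function $\Phi$ is a supremum of linear functions of $(p,m)$. It is finite because $U$ is bounded below and the sets $\mathcal C_i$ are bounded. Taking $\theta=\vartheta$ shows that it is nonnegative.

For $m=1$ the supremum is attained at $\theta(p)$. Using this same allocation in $\Phi(p,m)$ gives (6).

Put $p'=p+\rho a$, and note that $\|a\|_*\le1$. Using $\theta(p')$ in the supremum defining $\Phi(p,1)$ gives

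$$
\Phi(p',1)-\Phi(p,1)\le\rho\langle a,y-x(p')\rangle\le\rho\big(\langle a,y-\hat x\rangle+\delta+L\rho\big).
$$

The subgradient inequality now yields (7). At an alarm we have $-g(\hat x)<\delta+\varepsilon/4$, and $L\rho\le\varepsilon/4$ always holds. This proves the last claim. ∎

## Appendix C: Proof of Lemma 2

Let $G_\tau$ be the $\tau$-fold convolution of the centered kernel $(\frac14,\frac12,\frac14)$, and let $\nabla$ denote the first difference of a sequence. For $\tau\ge1$, $G_\tau$ is a shift of $B_\tau*B_\tau$, where $B_\tau$ is the $\mathrm{Binomial}(\tau,\frac12)$ mass function.

The sequence $B_\tau$ is unimodal and $\max B_\tau\le\tau^{-1/2}$. Thus the positive and negative parts of $\nabla B_\tau$ each have total mass at most $\tau^{-1/2}$. It follows that

$$
\|\nabla G_\tau\|_\infty\le\frac1\tau,\qquad
\|G_{\tau+1}-G_\tau\|_1=\frac14\|\nabla^2G_\tau\|_1\le\frac14\|\nabla B_\tau\|_1^2\le\frac1\tau. \tag{9}
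$$

By linearity,

$$
\pi^{(k)}_s=(G_k*\pi^{(0)})_s+\rho\sum_{j<k}G_{k-j}(s-s_j)\,a_j. \tag{10}
$$

Consecutive entries of $\pi^{(0)}$ differ by at most $h/4$. Since $\sum_{\tau\le K}1/\tau\le\Lambda$, (9) and (10) bound the spacing by $h/4+\rho\Lambda=h/2$.

For the second claim, subtract (10) at $k$ from (10) at $k+1$ and sum the norms over $s$. The sequence $\nabla^2\pi^{(0)}$ has two nonzero entries, each of norm at most $h/4$, so the initial chain contributes at most $h/8$. By (9), the earlier corrections contribute at most $\rho\Lambda$. The new correction contributes at most $\rho$. The total is at most $h/8+h/4+h/4\le h$. ∎

## Appendix D: Proof of Theorem 1

Induction on $k$ shows that

$$
(\pi^{(k)}_s,m^{(k)}_s)=(p_0,1)\ \text{ for }s\le-n-k,\qquad
(\pi^{(k)}_s,m^{(k)}_s)=(0,0)\ \text{ for }s\ge2k.
$$

Indeed, these identities place the smallest uncovered index in $(-n-k,2k]$, and smoothing spreads a change by only one index.

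**Safety.** When $\pi_s$ is posted, $\pi_{s-1}$ is covered. By Lemma 2, $\pi_s$ lies within $h$ of $\mathcal S$, so it is safe by (5).

If the algorithm stops early, then $0$ is covered and hence safe. In that case (8) holds because $J(0)=\min U$.

**Number of rounds.** At most $n+3K$ indices are ever scanned. Between two cleared postings of the same index, its price must move by more than $h/2$. By Lemma 2, there are at most $2K$ such repeat postings in total. There are also at most $K$ alarms, the initial posting, and possibly a final posting of $0$.

The total is at most $n+6K+2$. Since $\sigma\le R$, we have $n\le16\kappa+1$, which proves the second claim.

**Cost.** Suppose that all $K$ iterations are completed. For $\beta\ge0$, put $\lambda=\cosh^2(\beta/2)=(2+e^\beta+e^{-\beta})/4$ and

$$
E_k=\lambda^{-k}\sum_se^{\beta s}\,\Phi(\pi^{(k)}_s,m^{(k)}_s).
$$

This sum is finite in both applications below. By joint convexity, smoothing multiplies $\sum_se^{\beta s}\Phi(\pi_s,m_s)$ by at most $\lambda$. Applying (6) and (7) to each correction gives

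$$
0\le E_K\le E_0+\sum_{k<K}\lambda^{-k}e^{\beta s_k}\Big[\gamma_k\big(U(\vartheta)-J(q_k)\big)+\rho\big(g(y)+2\delta+\tfrac\varepsilon2\big)\Big]. \tag{11}
$$

*Step 1: the corrections add mass.* Take $\beta=0$ and $\vartheta=\theta(p_0)$. Then $\Phi(mp_0,m)=0$ for all $m\ge0$, so $E_0=0$. By H2, $g(y)+2\delta+\varepsilon/2\le-\sigma/2$. By (4), $J(p_0)-J(q_k)\le\Delta$. Hence (11) gives

$$
\Gamma:=\sum_{k<K}\gamma_k\ge\frac{K\rho\sigma}{2\Delta}=Kc. \tag{12}
$$

*Step 2: the weighted excess cost is bounded.* From now on let $\beta=2c$, and put $Z_k=\lambda^{-k}\sum_se^{\beta s}m^{(k)}_s$. The recorded weights are $Z_0$ for $p_0$ and $w_k=\lambda^{-k}e^{\beta s_k}\gamma_k$ for $q_k$. Since $Z_{k+1}=Z_k+w_k$, they sum to $Z_K$.

Let $\vartheta$ attain $V:=V(2\delta+\varepsilon)$. It exists by H2, compactness and lower semicontinuity. Homogeneity and (6) give

$$
E_0=Z_0\Phi(p_0,1)\le Z_0\big(V-J(p_0)+\Delta\big).
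$$

The terms containing $\rho$ in (11) are nonpositive, so

$$
Z_0\big(J(p_0)-V\big)+\sum_{k<K}w_k\big(J(q_k)-V\big)\le Z_0\Delta.
$$

Therefore $\mathbb E\,J(p)\le V+\Delta Z_0/Z_K$.

*Step 3: the total weight grows exponentially.* The sum $\sum_s(m_s-\mathbb 1\{s\le0\})$ starts at $-(n+1)/2$. Smoothing preserves it, and correction $k$ increases it by $\gamma_k$. Hence, for $j=\lfloor\Gamma-n\rfloor$,

$$
\sum_s\big(m^{(K)}_s-\mathbb 1\{s\le j\}\big)=\Gamma-\frac{n+1}2-j\ge0.
$$

Because $0\le m^{(K)}_s\le1$, every product $(e^{\beta s}-e^{\beta j})(m^{(K)}_s-\mathbb 1\{s\le j\})$ is nonnegative. Summing these products and using the last display gives

$$
\sum_se^{\beta s}m^{(K)}_s\ge\sum_{s\le j}e^{\beta s}\ge e^{\beta j}Z_0.
$$

Now $\lambda\le e^{c^2}$, and $j\ge Kc-n-1$ by (12). Thus

$$
Z_K/Z_0\ge\exp\big(Kc^2-2c(n+1)\big).
$$

Finally, $\kappa\ge1$ gives $2c(n+1)\le(16\kappa+2)/(16\kappa)\le9/8<\ln4$. This proves (8). ∎

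## Appendix E: Proof of Theorem 2

Put

$$
\eta=512\varepsilon,\qquad
M=\Big\lfloor\frac{\alpha}{4096\eta}\Big\rfloor,\qquad
n_0=\Big\lfloor\frac1{8\eta}\Big\rfloor,\qquad
b=\frac12+\frac\eta2+2\alpha+\varepsilon.
$$

Then $M\ge1$, $M\eta\le2^{-15}$ and $Mn_0\ge2^{-35}\alpha/\varepsilon^2$. The *size* of a group of agents is its fraction of the population. Choose $N$ so that all sizes below are multiples of $1/N$.

Let $D=\lceil2M^2n_0/\eta\rceil$ and $d=8MD$. Split the coordinates into $M$ families, each consisting of $D$ disjoint blocks of eight coordinates. Draw a block $Q_m$ uniformly from family $m$, independently for $m\in[M]$. Write

$$
t(p)=\langle\mathbf 1,p\rangle,\qquad S_m(p)=\langle\mathbf 1_{Q_m},p\rangle.
$$

A *$(u,v,\tau)$-agent* has cost $\eta\xi^2/2-\tau\xi$ at $u+\xi v$ for $\xi\in[0,1]$, and $+\infty$ elsewhere. Its best response has

$$
\xi=\operatorname{clip}\big((\tau-\langle v,p\rangle)/\eta\big).
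$$

A group of such agents of size $\eta$ contributes at most $\|v\|_\infty^2$ to the constant in H1.

### The instance and the attack

The population consists of the following disjoint groups.

- The main group has size $1/2$. Each member has cost $\int_\xi^1\psi$ at $\xi\mathbf 1$ for $\xi\in[0,1]$, and $+\infty$ elsewhere. Here $\psi$ interpolates linearly between $\psi(0)=1$, $\psi(1-\eta/2)=1/2$ and $\psi(1)=0$.
- A pool $\mathcal P$ has size $\alpha+\eta$. It contains disjoint groups $\mathcal E_1,\dots,\mathcal E_M$ of size $\eta$, where $\mathcal E_m$ consists of $(0,\mathbf 1_{Q_m},29\eta)$-agents. The rest of $\mathcal P$ is idle.
- A group $\mathcal B$ of size $\alpha-2\eta$ is idle.
- Two groups $\mathcal X_1,\mathcal X_2$ of size $\eta$ are fixed at $\frac14\mathbf 1$.
- All remaining agents are idle.

The main group's response $\xi$ is a nonincreasing, $2$-Lipschitz function of $t=t(p)$. It equals $1-\eta t$ for $t\in[0,\frac12]$, where its cost is $\eta t^2/2$, and it vanishes for $t\ge1$.

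The blocks are disjoint, so H1 holds with constant $2$. At $p_0$ every load is at most $3\eta/2$, so H2 holds.

Divide the first $Mn_0$ rounds into $M$ phases of length $n_0$. In phase $m$, the attacker makes all links of $\mathcal P\setminus\mathcal E_m$ report $\mathbf 1$. This set has size $\alpha$.

Prices posted before phase $m$ are independent of $Q_m$. A nonnegative price with $t(p)<1$ has block sum above $\eta$ on fewer than $1/\eta$ blocks. By a union bound, the following event has probability at least $1-M^2n_0/(\eta D)\ge1/2$:

$$
\text{for all }m,\text{ every }p\text{ posted before phase }m\text{ with }t(p)<1\text{ has }S_m(p)\le\eta. \tag{13}
$$

By averaging, we can fix the blocks so that (13) has probability at least $1/2$ over the coordinator's randomness. Fix a realization in which (13) holds.

### Prices that a safe coordinator cannot post

Let $q$ be posted in phase $m$ with $t(q)\le1/2$. Choose $z\in Q_m$ minimizing $q_z$, so that $q_z\le S_m(q)/8$.

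We use two kinds of agents, called *triggers*, each with a level $\ell$. A trigger is *off* at a price if its response has $\xi=0$, and *on* if $\xi=1$. For nonnegative prices we have:

| Trigger | $(u,v,\tau)$ | Off at $p$ if | On at $q$ if |
|---|---|---|---|
| $\mathrm I(\ell)$ | $(\frac14\mathbf 1,\ e_z-\frac14\mathbf 1_{Q_m},\ -\frac\ell4)$ | $S_m(p)\le\ell$ | $S_m(q)\ge2\ell+8\eta$ |
| $\mathrm{II}(\ell)$ | $(\frac14\mathbf 1,\ \frac34\mathbf 1,\ \frac{3\ell}4)$ | $t(p)\ge\ell$ | $t(q)\le\ell-2\eta$ |

A trigger that is off consumes $\frac14\mathbf 1$. A trigger that is on consumes one unit of resource $z$.

**Claim.** *Take any two triggers, possibly identical, that are both on at $q$.*

1. *There is a price $p$ posted before $q$, with $t(p)<1$, at which neither is off.*
2. *If $S_m(q)\le28\eta$, there is a price $p$ posted before phase $m$, with $t(p)<1$, at which at least one is not off.*

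*Proof.* Suppose that one of the statements fails. Build an alternative instance by making these changes:

- Turn $\mathcal X_1$ and $\mathcal X_2$ into the two triggers.
- Give the agents of $\mathcal B$ the cost $\xi^2/4-\xi$ at $\xi\mathbf 1$, and $+\infty$ elsewhere. They respond with $\operatorname{clip}(2-2t(p))\mathbf 1$.
- Fix $\mathcal P\setminus\mathcal E_m$ at $\mathbf 1$.
- For statement 1, also fix $\mathcal E_m$ at $\mathbf 1$. For statement 2, leave it unchanged.

The Lipschitz constant is at most $1+1+\frac98+\frac14<4$. These terms come from the main group, $\mathcal E_m$, the triggers and $\mathcal B$. At $p_0$ every load is at most $\alpha+3\eta\le b-2\alpha-\frac14$. So H1–H2 hold.

At $q$, every agent of $\mathcal P\cup\mathcal B\cup\mathcal X_1\cup\mathcal X_2$ consumes one unit of resource $z$. For statement 2 this uses $S_m(q)\le28\eta$. The load on $z$ is therefore at least

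$$
\Big(\frac12-\frac\eta4\Big)+(\alpha+\eta)+(\alpha-2\eta)+2\eta=\frac12+2\alpha+\frac{3\eta}4>b.
$$

Thus $q$ is unsafe in the alternative instance.

We now show that an attacker in that instance can reproduce all reports received before $q$. Consider an earlier price $p$, posted in phase $m'\le m$. We bound the size of the set of agents whose alternative response differs from the original report.

- Suppose $t(p)\ge1$. Only $\mathcal E_{m'},\mathcal E_m,\mathcal X_1,\mathcal X_2$ can differ. Their total size is at most $4\eta\le\alpha$.
- Suppose $t(p)<1$, for statement 1. At least one trigger is off. Only $\mathcal B$, $\mathcal E_{m'}$ and one trigger group can differ, with total size $\alpha$.
- Suppose $t(p)<1$ and $m'<m$, for statement 2. Both triggers are off. Only $\mathcal B,\mathcal E_{m'},\mathcal E_m$ can differ, with total size $\alpha$.
- Suppose $t(p)<1$ and $m'=m$, for statement 2. Only $\mathcal B,\mathcal X_1,\mathcal X_2$ can differ, with total size $\alpha$.

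In every case the attacker can rewrite all differing reports. With the same randomness, the coordinator then posts $q$ in the alternative instance. This contradicts its safety. ∎

### Each phase makes little progress

Put $\ell_m=\frac14-2m\eta$. We prove by induction that every price posted in phases $1,\dots,m$ has $t\ge\ell_m$. The statement is vacuous for $m=0$. It suffices to consider prices $q$ posted in phase $m$ with $t(q)\le1/2$.

*(a) No such price has $10\eta\le S_m(q)\le28\eta$.* Otherwise, two copies of $\mathrm I(\eta)$ are on at $q$. By (13), both are off at all prices from earlier phases with $t<1$. This contradicts statement 2.

*(b) If $S_m(q)\le28\eta$, then $t(q)\ge\ell_m$.* Otherwise, two copies of $\mathrm{II}(\ell_{m-1})$ are on at $q$. By the induction hypothesis, both are off throughout the earlier phases. This also contradicts statement 2.

*(c) Call $q$ far if $t(q)\le1/2$ and $S_m(q)>28\eta$. The $i$-th far price of phase $m$ has $t(q)\ge\frac12-2i\eta$.* Apply statement 1 to $\mathrm I(10\eta)$ and $\mathrm{II}(t(q)+2\eta)$. It gives an earlier price $p$ with

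$$
t(p)<1,\qquad S_m(p)>10\eta,\qquad t(p)<t(q)+2\eta.
$$

By (13), $p$ belongs to phase $m$. By (a), either $t(p)>1/2$ or $p$ is an earlier far price. Induction on $i$ proves (c).

Since $i\le n_0\le1/(8\eta)$, every far price has $t(q)\ge1/4$. Together with (b), this completes the induction on $m$. All of the first $Mn_0$ prices therefore satisfy $t(p)\ge\ell_M\ge1/8$.

### The resulting cost

Give the main group $\mathbf 1$, the groups $\mathcal X_1,\mathcal X_2$ their fixed demand, and everyone else $0$. This allocation has cost $0$, and every load equals $\frac12+\frac\eta2=b-2\alpha-\varepsilon$. Hence $V(2\alpha+\varepsilon)\le0$.

If $t(p)\ge1/8$, the main group contributes at least $\eta/256$ to $J(p)$. Each $\mathcal E_m$ contributes at least $-29\eta^2$. Therefore

$$
J(p)\ge\frac\eta{256}-29M\eta^2\ge\frac{3\eta}{1024}=\frac{3\varepsilon}2>V(2\alpha+\varepsilon)+\varepsilon.\qquad∎
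$$

## Appendix F: Proof of Proposition 2

Every recorded price is $p_0$ or lies within $\rho$ of a cleared price, so it is safe. An early stop outputs the safe price $0$, which minimizes $J$. Suppose now that all $K$ rounds are completed.

**Cost.** Write $F(p)=\Phi(p,1)$. At a cleared round with $p'=p/(1+\gamma)$, homogeneity and (6) give

$$
(1+\gamma)F(p')\le F(p)+\gamma\big(U(\vartheta)-J(p')\big). \tag{14}
$$

Let $\vartheta$ attain $V(2\delta+\varepsilon)$. By (7), alarms do not increase $F$. Multiply (14) by the current $Z$ and telescope. As in Step 2 of Appendix D, this gives $\mathbb E\,J(p)\le V(2\delta+\varepsilon)+\Delta/Z$, where $Z$ is the final total weight.

Next take $\vartheta=\theta(p_0)$, so that $F(p_0)=0$. Each alarm decreases $F$ by at least $\rho\sigma/2$. By (4) and (14), each cleared round increases $F$ by at most $\Delta\gamma/(1+\gamma)\le\Delta\ln(1+\gamma)$. The number $A$ of alarms is therefore at most $(\ln Z)/c$.

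An alarm increases $\|p\|_*$ by at most $\rho$. A cleared round decreases it by $\rho/(1+\gamma)\ge\rho(1-\ln(1+\gamma))$. Hence

$$
K-A-\ln Z\le A+\|p_0\|_*/\rho\le A+1/(2c).
$$

Since $c\le1$, we obtain $cK\le\frac12+3\ln Z$. Thus $1/Z\le2e^{-cK/3}$, as required.

**Safety when $\delta=0$.** Cleared prices are safe, and $p_0$ is cleared. Consider consecutive alarms at $p_1,\dots,p_\ell$ that follow a cleared round, and put $y_i=g(x(p_i))$. Then $y_1\le-\varepsilon/4+L\rho$.

Sum (7) over $i=s,\dots,\ell$ with $\vartheta=\theta(p_s)$. Since $F(p_s)=0$ and $F\ge0$, the average $\bar y_s$ of $y_s,\dots,y_\ell$ satisfies $\bar y_s\le y_s+L\rho$.

We now use the suffix-averaging argument of Shamir and Zhang [12]. For $s<\ell$,

$$
(\ell-s)\bar y_{s+1}=(\ell-s+1)\bar y_s-y_s\le(\ell-s)\bar y_s+L\rho.
$$

Dividing by $\ell-s$ and summing over $s$ gives

$$
y_\ell=\bar y_\ell\le\bar y_1+L\rho\Lambda\le-\frac\varepsilon4+3L\rho\Lambda=-\frac\varepsilon{16}<0.\qquad∎
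$$
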